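# Clustering Point Sets Below the Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$-center sets clustering, the input is a collection of $m$ point sets in $\mathbb{R}^d$ with $n$ points in total. The task is to find $k$ balls of the smallest common radius such that each set fits inside a single ball. Hossain and Raichel gave a 2-approximation running in $O(dnk)$ time. In this paper, we obtain the ratio $2-1/(128k^2)$ within the same time, in every dimension and without extra centers. For constant $d$ we also reduce the time to $O(n+m\log k)$, matching the lower bound known for ordinary $k$-center.

We then consider the variant in which a set pays the sum of the distances from its points to its center, where a $(3+\varepsilon)$-approximation was known in the plane. We give a $(2-\Omega(1/k^2))$-approximation in every dimension, running in $O(dnk\log k)$ time.

**Keywords and phrases** Clustering, $k$-center, point sets, approximation algorithms

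## 1 Introduction

The Euclidean $k$-center problem asks for $k$ balls of the smallest common radius which cover $n$ given points in $\mathbb{R}^d$. The algorithms of Gonzalez [9] and of Hochbaum and Shmoys [10] approximate this radius within a factor of 2. For constant $d$, Feder and Greene [8] reached the same factor in $O(n\log k)$ time, and showed this time is optimal for algebraic decision trees.

Any ratio below 2 is NP-hard to achieve in general metric spaces [12]. In Euclidean space the known hardness factor is about 1.82 [8], and 2 has remained the best published polynomial time guarantee; see [5] for a recent account. Approximation schemes exist [1, 3, 4], but their running times are superpolynomial in $k$.

### Sets Clustering

Xu and Xu [16] studied a generalization whose input is a collection $\mathcal P=\{P_1,\dots,P_m\}$ of point sets, of total size $n$, and in which no set may be split between centers. Serving $P_i$ from a center $c$ costs either the largest distance from $c$ to a point of $P_i$, or the sum of these distances. Taking the maximum over all sets gives the objectives $cost_{\infty,\infty}$ and $cost_{\infty,1}$, respectively. Both coincide with $k$-center on singletons. We discuss them in turn.

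- **$k$-center:** For $cost_{\infty,\infty}$ and constant $d$, [16] gave a 3-approximation in $O(n+m\log k)$ time and a $(1+\sqrt3)$-approximation in $O(nk)$ time. The main theorem of Hossain and Raichel [11] improves the ratio to 2, with time $O(dnk)$ for any $d$.

  In Section 3 we achieve the ratio $2-1/(128k^2)$ in $O(dnk)$ time. In Section 3.1 we achieve it in $O(n+m\log k)$ time for constant $d$. Thus one algorithm has a better ratio than the most accurate earlier algorithm, at the speed of the fastest. To our knowledge, the ratio is new for arbitrary $d$ even when all sets are singletons.

- **$k$-center with summed distances:** For $cost_{\infty,1}$, [11] gave a $(3+\varepsilon)$-approximation in the plane. Its running time is a polynomial of large degree, and reducing it was left open. In Section 4 we achieve the ratio $2-\Omega(1/k^2)$ in $O(dnk\log k)$ time, for any $d$.

All of our algorithms are deterministic. Their margin below 2 tends to zero as $k$ grows, so we do not obtain a ratio $2-\varepsilon$ for an absolute constant $\varepsilon>0$.

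The idea is to take an uncovered point which is farthest from a suitable root, and to place a center slightly closer to the root than that point. Working from an extreme point is a familiar device for unit disk graphs [13], and moving a center by a small step is the basis of the enclosing ball algorithm of [3]. As in [10, 11], we charge each center to a different optimal cluster. Other borrowed ideas are credited where they are used.

## 2 Setup

We follow the notation of [11]. For a point $c$ and a finite nonempty set $P\subset\mathbb{R}^d$, let

- $f_\infty(c,P)=\max_{p\in P}\|c-p\|$,
- $f_1(c,P)=\sum_{p\in P}\|c-p\|$.

For a set $C$ of centers and $\beta\in\{1,\infty\}$, let $f_\beta(C,P)=\min_{c\in C}f_\beta(c,P)$ and $cost_{\infty,\beta}(C,\mathcal P)=\max_{P\in\mathcal P}f_\beta(C,P)$. A set of $k$ centers minimizing this cost is denoted $opt_{\infty,\beta}(k,\mathcal P)$.

Throughout, $r^*$ is the optimal cost for the objective under discussion. We fix an optimal solution and assign each set to one center serving it at cost at most $r^*$. The sets assigned to the same center form an *optimal cluster*.

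We may assume $k\le m$, and solutions with fewer than $k$ centers are padded arbitrarily. In running times, $\log k$ stands for $\log(k+1)$. We work in the real RAM with square roots, and use the floor function only in Section 4.

For any points $p,q,o$ and $\tau\in[0,1]$, the point $z=(1-\tau)p+\tau o$ satisfies
$$\|z-q\|^2=(1-\tau)\|p-q\|^2+\tau\|q-o\|^2-\tau(1-\tau)\|p-o\|^2. \tag{1}$$

Let $b(P)$ and $\rho(P)$ be the center and radius of the minimum enclosing ball of $P$. The next lemma is standard.

▶ **Lemma 1.** *For any point $c$, we have $f_\infty(c,P)^2\ge\|c-b(P)\|^2+\rho(P)^2$.*

**Proof.** The point $b=b(P)$ is a convex combination of the points of $P$ at distance exactly $\rho(P)$ from it. Hence one such point $p$ has $\langle p-b,c-b\rangle\le0$, and so $\|c-p\|^2\ge\|c-b\|^2+\rho(P)^2$. ◀

We use three known algorithms.

▶ **Fact 2.**

1. *A 2-approximation to $opt_{\infty,\infty}(k,\mathcal P)$, whose centers are input points, can be computed in $O(dnk)$ time* [11, Theorem 2].
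2. *For $m$ points in constant dimension, a 2-approximate $k$-center solution and its cost can be computed in $O(m\log k)$ time* [8].
3. *In constant dimension, $b(P)$ and $\rho(P)$ can be computed deterministically in $O(|P|)$ time* [6].

## 3 k-center Sets Clustering

This section concerns $cost_{\infty,\infty}$. A center placed on an input point $p$ covers the optimal cluster of $p$ with radius $2r^*$. If that cluster lies in a ball which has $p$ on its boundary, then moving the center into the ball does better.

▶ **Lemma 3.** *Suppose that $\|q-o\|\le\|p-o\|\le R$ and $\|p-q\|\le2r$. For any $\tau\in[0,1]$, the point $z=(1-\tau)p+\tau o$ satisfies $\|z-q\|^2\le4(1-\tau)r^2+\tau^2R^2$.*

**Proof.** The first term of (1) is at most $4(1-\tau)r^2$. Since $\|q-o\|\le\|p-o\|$, the other two terms sum to at most $\tau^2\|p-o\|^2$. ◀

The gain here is linear in $\tau$ and the loss is quadratic. To exploit this we need to choose $o$ so that $R$ is not too large.

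Let $C_0$ be a 2-approximation and let $u$ be its cost, so $r^*\le u\le2r^*$. We assume $u>0$, as otherwise $C_0$ is optimal. For each $P\in\mathcal P$, fix $c(P)\in C_0$ with $f_\infty(c(P),P)\le u$. The *center graph* joins two centers of $C_0$ when their distance is at most $4u$. Pick one vertex in each connected component as its *root*, and let $o(P)$ be the root of the component of $c(P)$. Define
$$h(P)=f_\infty(o(P),P),\qquad R=\max\Big\{4u,\ \max_{P\in\mathcal P}h(P)\Big\}.$$

▶ **Lemma 4.** *Sets in the same optimal cluster have the same root. Moreover, $R\le4ku$.*

**Proof.** If $P$ and $P'$ are in the same optimal cluster, then any $p\in P$ and $p'\in P'$ are within distance $2r^*$. Thus $\|c(P)-c(P')\|\le u+2r^*+u\le4u$. For the second claim, $c(P)$ reaches its root along at most $k-1$ edges, so $h(P)\le u+4u(k-1)$. ◀

We set
$$\tau=\frac{u^2}{2R^2},\qquad T=u\sqrt{1-\tau/4},\qquad r=\frac{u}{2\sqrt{1-\tau/4}}.$$
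Since $4u\le R\le4ku$, we have $1/(32k^2)\le\tau\le1/32$. The following algorithm either lowers the cost from $u$ to $T$, or shows that $r^*>r$, in which case $C_0$ is already good enough.

**Algorithm 1** **peel**$(k,\mathcal P,C_0)$.

```
1  C = {}; all sets are unmarked.
2  repeat k times, stopping early if all sets are marked
3      Select an unmarked set P maximizing h(P).
4      Let p be a point of P farthest from o(P), and z = (1 − τ)p + τ·o(P).
5      Add z to C, and mark every set P' with f_∞(z, P') ≤ T.
6  if all sets are marked then return C, else return C_0
```

▶ **Lemma 5.** *If $r^*\le r$, then after each iteration every set in the optimal cluster of the selected set $P$ is marked.*

**Proof.** Let $P'$ be a set of that cluster which is unmarked when the iteration begins, possibly $P$ itself, and let $q\in P'$. By Lemma 4, $P$ and $P'$ have a common root $o$. The choice of $P$ gives
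$$\|q-o\|\le h(P')\le h(P)=\|p-o\|\le R.$$
Also $\|p-q\|\le2r^*\le2r$. By Lemma 3 and the inequality $1-\tau\le(1-3\tau/4)(1-\tau/4)$,
$$\|z-q\|^2\le\frac{1-\tau}{1-\tau/4}\,u^2+\frac\tau2u^2\le\Big(1-\frac{3\tau}4+\frac\tau2\Big)u^2=T^2 .$$
This holds for every $q\in P'$, so $P'$ is marked. ◀

▶ **Theorem 6.** *For any $k$ and any collection $\mathcal P$ of point sets in $\mathbb{R}^d$ of total size $n$, a $\big(2-\frac1{128k^2}\big)$-approximation to $opt_{\infty,\infty}(k,\mathcal P)$ can be computed in $O(dnk)$ time.*

**Proof.** Compute $C_0$ using Fact 2(1) and run **peel**. If all sets become marked, the returned solution has cost at most $T\le2\sqrt{1-\tau/4}\;r^*$.

Suppose instead that some set stays unmarked. If $r^*\le r$, then by Lemma 5 the $k$ selected sets lie in distinct optimal clusters, all of which end up fully marked. This is impossible, as there are only $k$ optimal clusters. Hence $r^*>r$, which says that the returned solution $C_0$ has cost $u<2\sqrt{1-\tau/4}\;r^*$.

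In both cases the ratio is at most
$$2\sqrt{1-\tau/4}\le2-\frac\tau4\le2-\frac1{128k^2}.$$

Computing $C_0$ and the centers $c(P)$ takes $O(dnk)$ time. The center graph takes $O(dk^2)=O(dnk)$ time. The values $h(P)$ take $O(dn)$ time, as does each of the at most $k$ iterations. ◀

▶ **Remark 7.** The proof gives the ratio $2-u^2/(8R^2)$. If the input has diameter at most $\Delta r^*$, where $\Delta\ge4$, then $R\le\Delta u$. The ratio is then at most $2-1/(8\Delta^2)$, regardless of $k$.

In general, a margin of order $1/k^2$ is the limit for any argument that covers everything within distance $2r^*$ of an input point by one ball. The vertices of a regular $2k$-gon of side 2 have $r^*=1$, while covering both neighbors of a vertex requires radius $2\cos(\pi/(2k))=2-\Theta(1/k^2)$.

### 3.1 Running Time Improvement

Now let $d$ be constant. Both the computation of $C_0$ and **peel** inspect the whole input for every new center. We show that it suffices to inspect each set $O(1)$ times overall. We locate sets by their enclosing ball centers, as in [16], and confine updates to nearby boxes, as in [8].

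Compute all $b(P)$ and $\rho(P)$. Apply Fact 2(2) to the $m$ points $b(P)$, obtaining centers $A$ of cost $v$, and let
$$s=\max\Big\{v/2,\ \max_{P\in\mathcal P}\rho(P)\Big\}.$$
By Lemma 1, every $\rho(P)$ is at most $r^*$, and every $b(P)$ is within distance $r^*$ of the optimal center of $P$. The latter implies $v\le2r^*$. Conversely, $A$ serves every set at cost at most $v+\max_P\rho(P)$. Therefore
$$s\le r^*\le3s. \tag{2}$$
If $s=0$ then $A$ is optimal, so assume $s>0$.

We will give each set a numerical key. A *scan around $z$* evaluates $f_\infty(z,P)$ for a family of sets which includes all those with $f_\infty(z,P)\le7s$, and may change the keys of these sets.

▶ **Lemma 8.** *After $O(n+m\log k)$ preprocessing time, one can maintain a set of maximum key under scans. Any sequence of at most $k$ scans, around points at pairwise distance at least $s/5$, takes $O(n+k\log k)$ time.*

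**Proof.** On each coordinate axis, take the closed intervals of radius $2s$ around the projections of $A$. Cover their union from left to right by disjoint intervals $[x,x+s)$, each starting at the leftmost uncovered point. This uses $O(k)$ intervals and $O(k\log k)$ time.

A *cell* is a product of $d$ such intervals, one from each axis. A ball of radius $O(s)$ meets $O(1)$ cells, which can be listed by binary search in $O(\log k)$ time.

Every $b(P)$ is within distance $v\le2s$ of $A$. Hence it lies in a cell, where we store $P$, and only $O(k)$ cells are nonempty. We keep the nonempty cells in a balanced search tree, and also in a priority queue ordered by their largest key. This takes $O(m\log k)$ time.

To scan around $z$, process all sets in the cells meeting the ball of radius $7s$ around $z$, and update the queue entries of these cells. Any other set has $f_\infty(z,P)\ge\|z-b(P)\|>7s$ by Lemma 1.

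A scan takes $O(\log k)$ time, plus time linear in the total size of the processed sets. By a packing argument, only $O(1)$ points at pairwise distance at least $s/5$ can lie within distance $7s$ of one cell. Thus each set is processed $O(1)$ times. ◀

▶ **Lemma 9.** *A 2-approximation $C_0$, its cost $u$, and all values $c(P)$, $o(P)$ and $h(P)$ can be computed in $O(n+m\log k)$ time.*

**Proof.** Start with $C_0=\emptyset$ and maintain the keys $\min\{7s,f_\infty(C_0,P)\}$, which are initially all $7s$. While $|C_0|<k$ and the largest key exceeds $2s$, select a set $P$ of largest key, add $b(P)$ to $C_0$, and update the keys by a scan around $b(P)$.

When $P$ is selected, every earlier center $c$ satisfies $\|c-b(P)\|\ge f_\infty(c,P)-\rho(P)>s$. So the centers are more than $s$ apart, and Lemma 8 applies.

Let $F$ be the largest key at the end, and suppose $F>2r^*$. By (2), the loop then made $k$ selections. Regard a set of key $F$ as selection number $k+1$. Keys never increase, so every selected set had key at least $F$ when it was selected. Two of the selections, $P$ and a later $P'$, share an optimal center $c^*$. But then
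$$f_\infty(b(P),P')\le\|b(P)-c^*\|+r^*\le2r^*,$$
a contradiction.

Hence $F\le2r^*\le6s$, so no final key is truncated, and $C_0$ has cost $u=F$. We take $c(P)$ to be the center that last lowered the key of $P$.

Every center of $C_0$ lies in a cell, and each cell holds $O(1)$ of them. Edges of the center graph have length at most $4u\le24s$, so the graph and its components are found in $O(k\log k)$ time. One further pass over the input gives the values $h(P)$. ◀

The centers chosen by **peel** can be very close to each other when the selected sets are wide, and then Lemma 8 does not apply. However, for a wide set the enclosing ball center is already a good enough choice.

▶ **Theorem 10.** *For constant $d$, any $k$, and any collection $\mathcal P$ of $m$ point sets in $\mathbb{R}^d$ of total size $n$, a $\big(2-\frac1{128k^2}\big)$-approximation to $opt_{\infty,\infty}(k,\mathcal P)$ can be computed in $O(n+m\log k)$ time.*

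**Proof.** Obtain $C_0$ from Lemma 9, and define $R,\tau,T,r$ as before. Since $R\ge4u$ and $\tau\le1/32$,
$$\tau R\le u/8,\qquad T>0.99u,\qquad r<0.502u.$$
If some set has $\rho(P)>r$, then $r^*>r$. In this case we return $C_0$, which has the required ratio as in Theorem 6. Otherwise we run **peel** with one change: if the selected set has $\rho(P)\ge u/8$, then line 4 sets $z=b(P)$.

We check that Lemma 5 holds for such an iteration. Suppose $r^*\le r$, and let $c^*$ be the optimal center of $P$. By Lemma 1,
$$\|z-c^*\|\le\sqrt{r^2-u^2/64}<0.487u.$$
So every $P'$ in this optimal cluster has $f_\infty(z,P')<0.487u+0.502u<T$. The ratio now follows exactly as in Theorem 6.

For the running time, give an unmarked set the key $h(P)$ and a marked set the key $-\infty$. Since $T\le u\le6s$, line 5 is one scan around $z$. It remains to show that the centers are separated.

Under either rule, the center $z$ chosen for $P$ satisfies $\|z-b(P)\|\le u/4$. Indeed, this distance is zero under the new rule, and at most $\rho(P)+\tau R\le u/4$ under the old one. For any earlier center $z'$ we have $f_\infty(z',P)>T$, since $P$ was still unmarked. Therefore
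$$\|z'-z\|\ge f_\infty(z',P)-\rho(P)-\|z-b(P)\|>T-r-\frac u4>\frac u5\ge\frac s5 .$$
By Lemma 8, all scans take $O(n+k\log k)$ time. Line 4 takes constant time if a farthest point of each set is stored when $h(P)$ is computed. ◀

The $O(n)$ term is the time to read the input, and the $O(m\log k)$ term matches the lower bound of [8] for singletons.

## 4 k-center Sets Clustering with Summed Distances

We now turn to $cost_{\infty,1}$, with $d$ again arbitrary. Let $w_j=|P_j|$, let $\bar p_j$ be the centroid of $P_j$, and let $g_j(c)=f_1(c,P_j)/w_j$ be the average distance from $c$ to the points of $P_j$. For any points $c$ and $z$, the triangle inequality gives
$$\|c-\bar p_j\|\le g_j(c),\qquad g_j(z)\le g_j(c)+\|z-c\|,\qquad\|z-c\|\le g_j(z)+g_j(c). \tag{3}$$
The first inequality makes the centroid a better representative than the 1-median used in [11]. Alipour and Jafari [2] used this inequality for a related problem on uncertain points.

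We begin with a rough approximation, adapting the weighted greedy algorithm of Dyer and Frieze [7].

▶ **Lemma 11.** *A 3-approximation to $opt_{\infty,1}(k,\mathcal P)$ can be computed in $O(dnk)$ time.*

**Proof.** Select a largest set and put its centroid in $C$. Then, $k-1$ times, select a set maximizing $f_1(C,\cdot)$ and add its centroid to $C$. Each step takes $O(dn)$ time.

Regard a set attaining the final cost as selection number $k+1$. The cost of a set at the moment it is selected is at least the final cost, so it suffices to bound one such cost by $3r^*$. Two selections, $P_i$ and a later $P_j$, share an optimal center $c^*$.

If $w_j\le2w_i$, then (3) gives
$$f_1(\bar p_i,P_j)\le r^*+w_j\|\bar p_i-c^*\|\le r^*+w_jr^*/w_i\le3r^*.$$

Otherwise $P_i$ was not the first selection. Let $F$ be its cost when it was selected. At that moment some $c\in C$ had $f_1(c,P_j)\le F$, so $\|c-c^*\|\le(F+r^*)/w_j$ by (3). Hence
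$$F\le f_1(c,P_i)\le r^*+w_i\|c-c^*\|\le r^*+(F+r^*)/2,$$
which gives $F\le3r^*$. ◀

### 4.1 Approximation Below Two

Two obstacles prevent a direct use of **peel**. A small average distance allows a few very distant points, and sets of different sizes live at different scales. We first remove the distant points.

Fix a candidate cost $r>0$, and let $\lambda_j=r/w_j$. Move each point of $P_j$ to its nearest point in the ball of radius $2\lambda_j$ around $\bar p_j$. Let $Q_j$ be the resulting multiset, and let $t_j$ be the average distance moved. Write $\bar q_j$ for the centroid of $Q_j$, and $\hat g_j(c)$ for the average distance from $c$ to the points of $Q_j$. The *radius* of $Q_j$ is defined as
$$\sigma_j=\lambda_j-\tfrac35t_j .$$

▶ **Lemma 12.**

1. *If $f_1(c,P_j)\le r$, then $\sigma_j>0$, $\|c-\bar q_j\|\le\hat g_j(c)\le\sigma_j$, and all points of $Q_j$ are within distance $10\sigma_j$ of $c$.*
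2. *If $\hat g_j(z)\le(2-\varepsilon)\sigma_j$, where $0\le\varepsilon\le1/3$, then $f_1(z,P_j)\le(2-\varepsilon)r$.*

**Proof.** For the first claim, (3) gives $\|c-\bar p_j\|\le\lambda_j$. Suppose $p$ was moved to $q\ne p$. Then $\|q-\bar p_j\|=2\lambda_j$, so the angle between $q-c$ and $q-\bar p_j$ is at most $\pi/6$. The vector $p-q$ points in the direction of $q-\bar p_j$. Projecting $p-c$ onto the direction of $q-c$ therefore gives
$$\|p-c\|\ge\|q-c\|+\tfrac{\sqrt3}2\|p-q\|.$$
This also holds for points which did not move. Averaging yields $\hat g_j(c)+\frac{\sqrt3}2t_j\le\lambda_j$, and in particular $\hat g_j(c)\le\sigma_j$.

It also yields $t_j\le2\lambda_j/\sqrt3$, so $\sigma_j\ge0.3\lambda_j$. Every point of $Q_j$ is thus within distance $3\lambda_j\le10\sigma_j$ of $c$. The bound $\|c-\bar q_j\|\le\hat g_j(c)$ is (3) applied to $Q_j$.

For the second claim, note that $\frac35(2-\varepsilon)\ge1$. Hence $g_j(z)\le\hat g_j(z)+t_j\le(2-\varepsilon)\lambda_j$. ◀

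Next we prove the analogue of Lemma 3 for average distances. Below, $\mathbb E$ denotes the average over $q\in Q$.

▶ **Lemma 13.** *Let $\alpha,\beta\in[1,2]$ and $S=\alpha+\beta$. Let $a,c$ be points with $\|a-c\|\le\alpha$. Let $Q$ be a multiset with centroid $b$, such that $\mathbb E\|q-c\|\le\beta$ and $\|q-c\|\le10\beta$ for all $q\in Q$. Then for any point $o$ and any $0\le\tau\le1/48$, the point $z=(1-\tau)a+\tau o$ satisfies*
$$\mathbb E\|q-z\|\le S-\frac{\tau S}2+\frac{\tau\big(\|b-o\|^2-\|a-o\|^2\big)}{2S}+24\tau^2\|a-o\|^2.$$

**Proof.** For each $q\in Q$, define
$$\ell=\|q-c\|+\beta-\mathbb E\|q-c\|,\qquad D=\alpha+\ell,\qquad e=\frac{q-a}D .$$
Then $\|q-c\|\le\ell\le22$, so $1\le D\le23\alpha$. Also $\mathbb ED=S$.

Let $v=(c-a)/\alpha$ and $y=(q-c)/\ell$, with $y=0$ if $\ell=0$. Both vectors have norm at most 1, and $e=\mu v+(1-\mu)y$ for $\mu=\alpha/D$. By (1),
$$1-\|e\|^2\ge\mu(1-\mu)\|v-y\|^2\ge\mu\|e-v\|^2\ge\tfrac1{23}\|e-v\|^2 . \tag{4}$$

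Define
$$G=\mathbb E\big[D(1-\|e\|^2)\big],\qquad\bar e=\frac{\mathbb E[De]}S=\frac{b-a}S,\qquad V=\mathbb E\big[D\|e-\bar e\|^2\big].$$
A weighted mean minimizes the weighted sum of squared distances, so (4) gives $V\le\mathbb E[D\|e-v\|^2]\le23G$. Using $\mathbb E[D\|e\|^2]=S\|\bar e\|^2+V$ and $D\ge1$, we obtain
$$0\le S(1-\|\bar e\|^2)=G+V\le24G,\qquad\|\mathbb Ee-\bar e\|^2\le V\le23G. \tag{5}$$

Let $x=z-a=\tau(o-a)$, so that $q-z=De-x$. By the AM-GM inequality,
$$\|q-z\|\le\frac{\|De-x\|^2+D^2}{2D}\le D-\frac{D(1-\|e\|^2)}2-\langle x,e\rangle+\frac{\|x\|^2}2 .$$
Average this over $q$. By (5), replacing $\mathbb Ee$ with $\bar e$ changes the result by at most $\|x\|\sqrt{23G}\le G/4+23\|x\|^2$. Thus
$$\mathbb E\|q-z\|\le S-\frac G4-\langle x,\bar e\rangle+24\|x\|^2. \tag{6}$$

By (5) and $\tau\le1/48$, we have $G/4\ge\tau S(1-\|\bar e\|^2)/2$. Finally,
$$\langle x,\bar e\rangle=\frac{\tau\langle o-a,b-a\rangle}S=\frac{\tau S\|\bar e\|^2}2-\frac{\tau\big(\|b-o\|^2-\|a-o\|^2\big)}{2S}.$$
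Substituting these two expressions into (6) proves the lemma. ◀

It remains to deal with the different scales. The usual rule for weighted problems is to serve the heaviest client first [14, 15, 11], which here means the smallest radius. Peeling instead asks for the farthest set. Line 8 below balances the two. We set
$$\tau=\frac1{3072k^2},\qquad\varepsilon=\frac\tau2 .$$

**Algorithm 2** **sumPeel**$(k,\mathcal P,r)$.

```
1   Compute all Q_j, q̄_j and σ_j. If some σ_j ≤ 0, reject.
2   C = {}; all sets are unmarked.
3   repeat k times, stopping early if all sets are marked
4       Take an unmarked j minimizing σ_j. Let σ = σ_j and o = q̄_j.
5       Call an unmarked index j small if σ_j ≤ 2σ.
6       Find t in {1, ..., 2k} such that no small j has
            4tσ ≤ ‖q̄_j − o‖ < 4(t+1)σ.  If there is none, reject.
7       Let J be the set of small j with ‖q̄_j − o‖ < 4tσ.
8       Select i in J minimizing 2σ_i² − τ‖q̄_i − o‖².
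9       Add z = (1 − τ)q̄_i + τ·o to C.
10      Mark every P_j with f_1(z, P_j) ≤ (2 − ε)r.
11  if all sets are marked then return C, else reject
```

▶ **Lemma 14.** *In $O(dnk)$ time,* **sumPeel** *either returns at most $k$ centers of cost at most $(2-\varepsilon)r$, or rejects. It rejects only if $r^*>r$.*

**Proof.** Line 1 and each iteration take $O(dn)$ time, and the cost of a returned solution follows from line 10. Now assume $r^*\le r$. Lemma 12(1) applies to every set and its optimal center, so line 1 does not reject.

Consider one iteration, and rescale so that $\sigma=1$. The centroids $\bar q_j$ of the small indices in one optimal cluster are within distance 2 of its center. Hence their distances from $o$ differ by at most 4, and they occupy at most two of the intervals $[4t,4t+4)$. At most $2k$ intervals are occupied in total, including the one with $t=0$. So line 6 does not reject.

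Since $\|\bar q_i-o\|<8k$, we have
$$\tau\|\bar q_i-o\|^2\le1/48,\qquad\|z-\bar q_i\|\le8k\tau<0.01. \tag{7}$$
The index from line 4 belongs to $J$ and has value 2 in line 8. Thus $2\sigma_i^2\le2+1/48$, and $1\le\sigma_i\le1.01$.

Let $c^*$ be the optimal center of $P_i$, and let $P_j$ be any unmarked set in the same optimal cluster. We claim that $\hat g_j(z)\le(2-\varepsilon)\sigma_j$.

If $j$ is not small, then $\sigma_j>2$, and
$$\hat g_j(z)\le\hat g_j(c^*)+\|c^*-\bar q_i\|+\|\bar q_i-z\|\le\sigma_j+1.02\le1.51\sigma_j\le(2-\varepsilon)\sigma_j .$$

If $j$ is small, then $\|\bar q_j-o\|\le\|\bar q_i-o\|+4<4t+4$. The choice of $t$ forces $j\in J$, and so line 8 gives
$$\tau\big(\|\bar q_j-o\|^2-\|\bar q_i-o\|^2\big)\le2(\sigma_j^2-\sigma_i^2).$$
Apply Lemma 13 with $a=\bar q_i$, $c=c^*$, $Q=Q_j$, $\alpha=\sigma_i$ and $\beta=\sigma_j$. Together with (7) and $\sigma_i\ge1$, it gives
$$\hat g_j(z)\le(\sigma_i+\sigma_j)-\frac{\tau(\sigma_i+\sigma_j)}2+(\sigma_j-\sigma_i)+\frac\tau2\le\Big(2-\frac\tau2\Big)\sigma_j .$$

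This proves the claim, so $P_j$ is marked by Lemma 12(2). Each iteration therefore completes the marking of a new optimal cluster. After at most $k$ iterations all sets are marked, and line 11 does not reject. ◀

▶ **Theorem 15.** *For any $k$ and any collection $\mathcal P$ of point sets in $\mathbb{R}^d$ of total size $n$, a $\big(2-\frac1{12288k^2}\big)$-approximation to $opt_{\infty,1}(k,\mathcal P)$ can be computed in $O(dnk\log k)$ time.*

**Proof.** Let $u$ be the cost of the solution from Lemma 11. If $u=0$ we return that solution. Otherwise we maintain values $L\le U$ such that $L\le r^*$ and **sumPeel** has returned a solution for $r=U$. Initially $L=u/3$ and $U=u$, which is valid by Lemmas 11 and 14.

Call **sumPeel** with $r=(L+U)/2$. Set $L=r$ if it rejects, and $U=r$ otherwise. By Lemma 14 this preserves the invariant.

After $O(\log(1/\varepsilon))=O(\log k)$ calls we have $U\le(1+\varepsilon/4)L$. The solution returned for $U$ then has cost at most
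$$(2-\varepsilon)(1+\varepsilon/4)\,r^*\le\Big(2-\frac\varepsilon2\Big)r^*=\Big(2-\frac1{12288k^2}\Big)r^*.$$
Each call takes $O(dnk)$ time, which gives the stated bound. ◀
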